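# The Approximation Threshold of Non-splittable Light-trail Scheduling on Linear Arrays Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary light-trail scheduling on a linear array of $n$ nodes. Transmissions have arbitrary bandwidth requirements and may not be split, and the number of wavelengths is to be minimized. Pal and Ranade gave an algorithm that uses $O(\mathrm{OPT}+\log n)$ wavelengths and left a constant factor approximation open. We determine the best possible constant. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that uses at most $(3/2+\varepsilon)\mathrm{OPT}$ wavelengths. Unless P = NP, no polynomial time algorithm guarantees $(3/2-\varepsilon)\mathrm{OPT}+C$ wavelengths, whatever the constant $C$. Thus, unlike Bin Packing, the problem has no asymptotic approximation scheme. For fixed $\varepsilon$ we also achieve $(1+\varepsilon)\mathrm{OPT}+O(\log n)$ wavelengths. When $\varepsilon<1/2$, this additive term cannot be reduced to $o(\log n/\log\log n)$ unless NP has subexponential time algorithms.

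## 1 Introduction

A light-trail [1] is a stretch of one wavelength of an optical fiber, closed off by a shutter at each end, which the nodes along it use as a shared bus. Disjoint light-trails can work in parallel on the same wavelength. All transmissions on one light-trail share its bandwidth, even if they have no link in common. A scheduler must therefore decide both where to close the shutters and how to pack the transmissions into the resulting light-trails.

Pal and Ranade [2] studied this problem with the aim of minimizing the number of wavelengths. For stationary traffic of congestion $c$ they showed that $O(c+\log n)$ wavelengths suffice, and that $\Omega(c+\log n/\log\log n)$ may be needed. So comparison with the congestion cannot give a constant approximation ratio, and they left open whether such a ratio can be achieved.

In this paper we find the best achievable ratio for the non-splittable problem on a linear array. For every fixed $\varepsilon>0$ our main algorithm runs in polynomial time and uses at most $(3/2+\varepsilon)\mathrm{OPT}$ wavelengths (Theorem 13). It needs no assumption on the lengths or bandwidths of the transmissions, and it never exceeds the capacity of a light-trail.

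We also show that $3/2$ cannot be improved unless P = NP, even if an additive constant is allowed (Theorem 14). For Bin Packing, the factor $3/2$ reflects only the difficulty of telling two bins from three, and it disappears when the optimum is large. With light-trails the same difficulty can be repeated at many scales of length, and the losses add up.

Our last result shows how far this can go. A second algorithm uses $(1+\varepsilon)\mathrm{OPT}+O(\log n)$ wavelengths for fixed $\varepsilon$ (Theorem 2). Unless NP has subexponential time algorithms, no factor below $3/2$ can be had with an additive term $o(\log n/\log\log n)$ (Theorem 14).

Section 2 reviews related work. Section 3 defines the problem and treats instances with a large optimum. Sections 4 and 5 treat the remaining instances, which are the hard part. Section 6 proves the lower bounds.

## 2 Previous Work

Most work on light-trail scheduling uses integer programs or heuristics; see the survey in [2]. The closest results with provable guarantees are the bounds of [2] quoted above and those of Diwan, Pal and Ranade [3]. The latter paper views the problem as coloring a weighted interval graph so that every monochromatic component has weight at most 1. When no interval properly contains another, it gives an exact algorithm for the splittable problem and a 2-approximation for the non-splittable problem. To our knowledge, no constant ratio has been published for arbitrary intervals.

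Bin Packing is the case in which all transmissions have the same end nodes. There First-Fit Decreasing has ratio $3/2$ [4], and the asymptotic ratio can be brought arbitrarily close to 1 [5, 6].

Several other problems combine packing with intervals. Examples are dynamic storage allocation [7], scheduling unsplittable flows in rounds [8], and busy time scheduling, for which Chen [9] recently gave an approximation scheme for fixed parallelism. In these problems capacity is checked separately at each link, so disjoint intervals do not compete for it. On a light-trail they do.

### 2.1 Remarks

Several of our tools are borrowed. Lemma 1 is a form of linear grouping [5], and slicing intervals by both of their ends is used by Buchsbaum et al. [7]. Theorem 2 combines it with the configuration LP method of Karmarkar and Karp [6] and the matching argument of Shmoys and Tardos [10]. Pruning a dynamic program by rounded values goes back to Ibarra and Kim [11]. Cutting at weighted medians is a standard way to keep the boundaries of a decomposition small. Our hard instances use a nested pattern like the congestion example of [2].

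The main new point concerns full light-trails. Rounded values cannot tell a full light-trail from a slightly overfull one, and duplicating every overfull one costs a factor 2. We show that one extra light-trail per *pair* of competing light-trails is enough. The light-trails that remain full then compete so little that a dynamic program can handle them with no error.

## 3 The Stationary Problem

The array has nodes $0,\dots,n-1$, with a link between consecutive nodes. There are $m$ transmissions. Transmission $j$ has *extent* $[s_j,t_j]$, where $s_j<t_j$, and a rational *height* (bandwidth requirement) in $(0,1]$. It is *inside* an interval that contains its extent. An interval *crosses* the nodes strictly between its ends. The *hull* of a set of intervals is the smallest interval containing them all.

A schedule is a collection of intervals, called light-trails, with each transmission assigned to one light-trail that contains it. The *weight* of a light-trail is the total height assigned to it, and must be at most 1. The *load* of a schedule is the largest number of light-trails containing one link. By greedy interval coloring, the load equals the number of wavelengths needed.

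We write $\lambda=\mathrm{OPT}$ for the least possible load. It lies between $m$ and the congestion, which is the largest total height of the transmissions using one link. Our algorithms try the possible values of $\lambda$ in this range and keep the best schedule found. We analyze the schedule obtained with the correct value.

We delete the nodes at which no transmission starts or ends, subdivide every link, and append nodes until $n=2^L$ for an integer $L$. This preserves OPT and multiplies $n$ by at most 4. Now $n\le 8m$, and every transmission uses at least two links.

Fix $\varepsilon=1/g$ for an integer $g\ge2$. We prove our bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Constants hidden in $O(\varepsilon)$ are absolute, while other hidden constants may depend on $\varepsilon$. Logarithms are to base 2 unless indicated.

### 3.1 Algorithm Overview

1. *Round a linear program.* This gives load $(1+O(\varepsilon))\lambda+O(\log n)$, which is good enough unless $\lambda=O(\log n)$.
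2. *Simplify an optimal schedule.* Section 4 shows that some schedule of load $(3/2+O(\varepsilon))\lambda$ can be assembled from pieces that have small interfaces. This step belongs to the analysis only.
3. *Merge partial schedules.* For $\lambda=O(\log n)$, Section 5 finds a schedule at least as good by dynamic programming.

### 3.2 Group the Intervals Crossing a Node

The following lemma is used in the first two steps.

**Lemma 1.** *Let $K$ be a nonempty multiset of intervals crossing a node $p$, and let $W$ be a positive multiple of $g$. In polynomial time we can set aside at most $2W$ members and partition the others into at most $g^2\log(2|K|)$ groups, with the following property. If a link $e$ lies in $\rho$ members of $K$, then the groups whose hulls contain $e$*

*(i) number at most $g^2\rho/W$, and*

*(ii) have in total at most $4\varepsilon\rho$ members that do not contain $e$.*

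*Proof.* Rank the members by left end, leftmost first, and also by right end, rightmost first. Set aside those with either rank at most $W$. For $i\ge0$, let class $i$ consist of the members whose smaller rank lies in $(2^iW,2^{i+1}W]$. It has at most $2^{i+1}W$ members, and at most $\log(2|K|)$ classes are nonempty.

Cut class $i$, in order of left rank, into at most $g$ slabs of at most $\varepsilon2^{i+1}W$ members each. Do the same in order of right rank. The groups are the nonempty intersections of a left slab with a right slab.

By symmetry let $e$ be to the right of $p$. The members containing $e$ are exactly those of right rank at most $\rho$, and the hull of a group contains $e$ only if one of its members does. So only classes with $2^iW<\rho$ matter. There are at most $\rho/W$ such classes, which gives (i). In each class at most one right slab has both a member containing $e$ and a member missing $e$. The sizes of these slabs sum to at most $4\varepsilon\rho$, which gives (ii). ∎

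### 3.3 Schedule Instances with a Large Optimum

We use the following form of the theorem of Karmarkar and Karp [6], whose bound is relative to the fractional optimum. If $Z$ copies of every item of a set $X$ fit together in $b$ unit bins, then $X$ can be packed in polynomial time into $b/Z+O(\log^2(2+b/Z))$ bins. Hence, for an integer $\kappa\ge1$ depending only on $\varepsilon$, the set $X$ and one further item can be packed into $(1+\varepsilon)b/Z+\kappa$ bins.

**Theorem 2.** *For every fixed $\varepsilon>0$, non-splittable transmissions on a linear array can be scheduled in polynomial time using $(1+\varepsilon)\mathrm{OPT}+O(\log n)$ wavelengths.*

*Proof.* A *configuration* $(I,X)$ is an interval $I$ with a nonempty set $X$ of transmissions inside it of total height at most 1. The linear program
$$\min z:\qquad \sum_{(I,X):\,j\in X}y_{I,X}\ge1\ \ \forall j,\qquad \sum_{(I,X):\,e\subseteq I}y_{I,X}\le z\ \ \forall e,\qquad y,z\ge0$$
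has value at most $\lambda$. Its dual maximizes $\sum_j\alpha_j$ subject to $\alpha,\beta\ge0$, $\sum_e\beta_e\le1$, and $\alpha(X)\le\beta(I)$ for every configuration.

Add the constraint $\sum_j\alpha_j\ge(1+2\varepsilon)\lambda$ to the dual and run the ellipsoid method [12]. At a point satisfying the other constraints, use the knapsack scheme of [11] to maximize $\alpha(X)$ within a factor $1+\varepsilon$ for each $I$. This always finds a violated constraint, since otherwise $(\alpha/(1+\varepsilon),\beta)$ would be dual feasible with value above $\lambda$. The method therefore ends with polynomially many constraints that are already infeasible. By duality, the primal restricted to the corresponding configurations has value at most $(1+2\varepsilon)\lambda$.

Let $Z$ be the number of these configurations. Solve the restricted primal, cap each variable at 1, and round it up to a multiple of $1/Z$. Taking $Zy_{I,X}$ copies of each configuration gives a multiset of at most $Z^2$ configurations. Every link lies in at most $Zz$ of them, where $z=(1+2\varepsilon)\lambda+1$. Delete surplus occurrences of transmissions so that each occurs exactly $Z$ times.

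The configurations crossing the middle node form one family. Form further families recursively in the two halves, so that each link meets at most $L$ families. Apply Lemma 1 to each family with $W=\kappa g^3Z$, and let the members set aside form one more group. For any link, the groups whose hulls contain it number at most $\varepsilon z/\kappa+L$. Together they have at most $Z((1+4\varepsilon)z+2\kappa g^3L)$ members.

In each group, sort the occurrences of transmissions by non-increasing height and cut the list into batches of $Z$, the last possibly shorter. Each occurrence is an edge between a transmission and a batch. Transmissions have degree $Z$ and batches have degree at most $Z$. By Hall's theorem we can match every transmission to a batch of its own.

A transmission matched to a batch other than the first of its group is no higher than any occurrence in the preceding batch. So $Z$ copies of it can take the places of that batch. By the bound of [6], the transmissions matched to a group with $b$ members can thus be packed into $(1+\varepsilon)b/Z+\kappa$ light-trails, each spanning the hull of the group. The load is at most
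$$(1+\varepsilon)\big((1+4\varepsilon)z+2\kappa g^3L\big)+\varepsilon z+\kappa L=(1+O(\varepsilon))\lambda+O(\log n).\qquad∎$$

## 4 A Reference Schedule

In this section we turn an optimal schedule into a simpler one, called the *reference schedule*. We use the parameters
$$W=g^3,\qquad A=\lceil\log_{4/3}(400W)\rceil,\qquad M=2(A+g+1)(4W+3)+2,$$
$$G=g^2\lceil\log(2\lambda)\rceil,\qquad A'=\lceil\log_{4/3}(400W\lambda)\rceil,\qquad M'=2(A'+g+1)G.$$
Note that $M$ is a constant and $M'=O(\log^2(2\lambda))$.

Let $\tau=1/(4m)$. A transmission is *tiny* if its height is below $\tau$, *light* if its height lies in $[\tau,1/(4M)]$, and *heavy* if it is neither. The tiny transmissions have total height at most $1/4$. A light-trail carries fewer than $4M$ heavy transmissions. Separately, a transmission is *big* if its height exceeds $1/2$.

### 4.1 Singles and Bundles

From now on a schedule may use two kinds of *carriers*. A *single* is an ordinary light-trail, and counts 1 towards the load. It is *tight* if its weight exceeds $1-\tau$.

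A *bundle of width $k$*, where $k$ is a positive integer, is an interval carrying transmissions inside it. Its weight must be at most $k$, at most $k$ of its transmissions may be big, and none may be tiny. It counts $\lceil3k/2\rceil$ towards the load. The next lemma justifies this.

**Lemma 3.** *A bundle of width $k$ can be replaced in polynomial time by $\lceil3k/2\rceil$ light-trails with the same extent.*

*Proof.* Use First-Fit Decreasing. Suppose an item of height $x$ opens a new bin when at least $3k/2$ bins are in use. Then $x\le1/2$, since at most $k$ items are big, and every earlier bin holds more than $1-x$.

If $x\le1/3$, the total height exceeds $(3k/2)(2/3)=k$. If $x>1/3$, then at least $k/2$ earlier bins besides those chosen among any $k$ covering the big items have no big item. Each of them holds two items of height at least $x$. The total then exceeds $k(1-x)+(k/2)(2x)=k$. Both cases are contradictions. ∎

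### 4.2 Pad the Extents

The dynamic program cannot afford to record the exact ends of bundles. It will record their positions relative to a small set of nodes, obtained as follows.

**Lemma 4.** *In polynomial time we can give each transmission a padded extent $[s'_j,t'_j]\supseteq[s_j,t_j]$ such that, for every node $a$,*

*(i) the transmissions with $t_j\le a<t'_j$ have total height at most $1/(8\lambda)$, and*

*(ii) those with $s_j<a<t'_j$ have $O(\lambda^2L^2)$ distinct values of $t'_j$.*

*The mirror statements hold for the left ends.*

*Proof.* Let $\theta=1/(8\lambda L)$. A *block* is a set of nodes $\{i2^k,\dots,(i+1)2^k-1\}$. For a block $\Delta$, let $f(\Delta,s)$ be the total height of the transmissions with right end in $\Delta$ and left end at most $s$. Let $\Delta_j$ be the largest block containing $t_j$ with $f(\Delta_j,s_j)\le\theta$, or $\{t_j\}$ if there is none. Put $t'_j=\max\Delta_j$. Define $s'_j$ symmetrically.

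In (i), $\Delta_j$ is one of the $L$ blocks of size at least 2 that contain $a$. For any such block $\Delta$, the transmissions with $\Delta_j=\Delta$ have total height at most $\theta$, as we see by considering the one with the largest $s_j$.

In (ii), either $\Delta_j$ is the whole array, or the block $\Delta\supset\Delta_j$ of twice the size has $f(\Delta,s_j)>\theta$. If $\Delta$ does not contain $a$, it lies to the right of $a$, and all transmissions counted by $f(\Delta,s_j)$ cross $a$. The congestion is at most $\lambda$, so there are at most $1+\lambda/\theta$ possible blocks $\Delta$ of each size. This leaves at most $1+2L(1+\lambda/\theta)$ values of $t'_j$. ∎

For $J=[a,b]$ define
$$N(J)=\{a,b\}\cup\{t'_j\in J: s_j<a\}\cup\{s'_j\in J: t_j>b\}.$$
Then $|N(J)|=O(\lambda^2L^2)$. If $J$ is split into $J_1=[a,p]$ and $J_2=[p,b]$, the definition gives
$$N(J)\cap J_i\subseteq N(J_i)\quad\text{for } i=1,2,\tag{1}$$
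$$\max(s'_j,a)\in N(J_1)\ \text{ and }\ \min(t'_j,b)\in N(J_2)\quad\text{whenever } j \text{ crosses } p.\tag{2}$$

### 4.3 Construct the Schedule

Fix an optimal schedule with no empty light-trail, and call its light-trails *original*. We convert them into carriers by a recursive procedure. The intervals on which it is called are *segments*. The first segment is the whole array, at depth 0.

For a carrier $C$ and an interval $J$, let $\mu_J(C)$ be the number of ends of $C$ strictly inside $J$, plus the total height of its transmissions inside $J$.

Consider a segment $J=[a,b]$ at depth $d$. Its *earlier carriers* are those created at its proper ancestors, together with the single created by Step 1 at $J$, once it exists. The *age* of an earlier carrier is $d$ minus the depth at which it was created. An earlier single is *old* if its age is at least $A$, and an earlier bundle is old if its age is at least $A'$. Define
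$$\Phi(J)=\sum_{\text{earlier singles }C}(4/3)^{\mathrm{age}(C)}\mu_J(C)\;+\;\frac1\lambda\sum_{\text{earlier bundles }C}(4/3)^{\mathrm{age}(C)}\mu_J(C).$$
The procedure has four steps.

1. *Reset.* If $d$ is a positive multiple of $g$, create a single with extent $J$. Move to it the following transmissions inside $J$: all those on old carriers, all tiny ones on earlier singles, and one light transmission from each other earlier single that still has one inside $J$.

2. *Cut.* Spread $\Phi(J)$ over the nodes strictly inside $J$, placing the contribution of an end at that end and that of transmission $j$ at $s_j+1$. Choose a node $p_0$ strictly inside $J$ with at most $\Phi(J)/2$ strictly on each side. For $i\ge0$ and $p_i<b$, let $p_{i+1}$ be the farthest right end of an original light-trail inside $J$ that contains the link $[p_i,p_i+1]$. If there is none, let $p_{i+1}=p_i+1$. Define $p_{-1},p_{-2},\dots$ symmetrically. The nodes $p_i$ are the *cuts* of $J$, and the intervals $[p_i,p_{i+1}]$ are its *parts*.

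3. *Group.* At each cut, apply Lemma 1 to the original light-trails inside $J$ that cross it, if any. Those set aside become *original singles*. A group of $k$ light-trails becomes a bundle of width $\lceil(1+\varepsilon)k\rceil$ spanning their hull. If the cut has any bundles, create one *spare* single spanning their union. Move to it, from these bundles, every tiny transmission and every transmission whose padded extent does not lie within its bundle.

4. *Recurse.* Call the procedure, at depth $d+1$, on each part with at least two links.

When the recursion has finished we perform two more steps.

5. *Pair.* While there are two tight singles $T,T'$ that each carry a light transmission inside $T\cap T'$, move one such transmission from each to a new single with extent $T\cap T'$.

6. *Sweep.* Collect every tiny transmission that is on a tight single and is inside another tight single. Create one single for each maximal interval in the union of their extents, and move them there.

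Finally delete all empty carriers. The result is the reference schedule. Observe that a carrier never gains a transmission after the step that creates it.

**Lemma 5.** *(i) An original light-trail inside a segment $J$ crosses at most one cut of $J$. (ii) Every segment has depth at most $2\lambda$.*

*Proof.* A light-trail crossing two cuts crosses two consecutive cuts $p_i,p_{i+1}$. This contradicts the choice of $p_{i+1}$ if $i\ge0$, and the choice of $p_i$ if $i<0$.

For (ii), take a chain of segments $J_0\supsetneq J_1\supsetneq\dots\supsetneq J_d$, each a part of the previous one. Each has at least two links, so Step 2 provides original light-trails $T_i$ with $J_i\subseteq T_i\subseteq J_{i-1}$. Then $T_1\supsetneq T_3\supsetneq\cdots$ all contain $J_d$. Hence $\lceil d/2\rceil\le\lambda$. ∎

Every original light-trail has at least two links, so by (i) it is handled in Step 3 exactly once. Also, a carrier created at a cut crosses no other cut of that segment. Thus a segment creates at most $4W+3$ singles and $2G$ bundles that share a link with any given part.

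**Lemma 6.** *A single created in Step 1 has weight at most $3/4$. After Step 1 at a segment $J$, every earlier single with $\mu_J>0$ has age less than $A+g$, and every earlier bundle with $\mu_J>0$ has age less than $A'+g$.*

*Proof.* We show by induction that $\Phi(J)\le100W-1$ before Step 1 and $\Phi(J)\le100W$ after it. At depth 0 we have $\Phi=0$.

Suppose the first bound holds. By the choice of $A$ and $A'$, the sum of $\mu_J(C)$ over the old carriers is at most $\Phi(J)/(400W)\le1/4$. At most $A(4W+3)\le M$ earlier singles that are not old share a link with $J$. So each of the three sets moved in Step 1 has total height at most $1/4$. The new single has age 0 and no end strictly inside $J$, so $\Phi(J)$ grows by less than 1.

Now consider a part of $J$. It lies on one side of $p_0$, so it inherits at most $\Phi(J)/2$ before the ages increase. Each of its two cuts adds at most $2W+1$ singles, each with $\mu\le3$. Each cut also adds at most $\lambda$ bundles of total weight at most $\lambda$, which contribute at most 3 after division by $\lambda$. So the part starts with
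$$\Phi\le\tfrac43(50W+12W+12)\le100W-1.$$
This completes the induction.

At a reset, an old carrier has $\mu\le1/4$, so it has no end strictly inside the segment. It loses its transmissions there, and has $\mu=0$ on that segment and all descendants from then on. A single of age at least $A+g$, or a bundle of age at least $A'+g$, was old at the most recent reset. The lemma follows. ∎

**Lemma 7.** *The reference schedule is valid and has load at most $(3/2+16\varepsilon)\lambda$. Moreover:*

*(i) Every tight single is an original single.*

*(ii) A bundle of width $k$ has $k\le2\lambda$ and weight at most $k/(1+\varepsilon)$. It contains the padded extents of its transmissions.*

*(iii) Of two distinct tight singles $T,T'$, at most one carries a transmission inside $T\cap T'$ that is not heavy.*

*(iv) If segment $J$ was reset, then on a tight single not inside $J$, all transmissions inside $J$ are heavy.*

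*Proof.* A cut has at most $\lambda$ bundles. By Lemma 4(i), its spare single has weight at most $1/4+2\lambda/(8\lambda)=1/2$. The singles of Steps 1, 5 and 6 have weights at most $3/4$, $1/2$ and $1/4$. This gives validity and (i). Step 3 gives (ii), and Steps 5 and 6 give (iii).

A single that loses a light transmission is no longer tight. A single as in (iv) that shares a link with $J$ was an earlier carrier at the reset. It lost its tiny transmissions inside $J$, and it had no light one there, since it is still tight. This gives (iv).

Now fix a link $e$. Suppose $\rho$ of the light-trails handled at some cut contain $e$, and $\rho'$ of these were put in groups. A group of $k$ light-trails counts at most $\frac32(1+\varepsilon)k+2$ towards the load. The spare single contains $e$ only if some bundle of the cut does. By Lemma 1 with $W=g^3$, the bundles and the spare single together contribute at most
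$$\tfrac32(1+\varepsilon)(\rho'+4\varepsilon\rho)+3\varepsilon\rho\le\tfrac32\rho'+14\varepsilon\rho.$$

An original single takes part in Step 5 at most once, and the new single lies within both members of its pair. At most one single of Step 6 contains $e$. If one does, then $e$ lies in two original singles that were still tight after Step 5, and hence were not paired. So at $e$, Steps 5 and 6 add at most half the number of original singles containing $e$.

By Lemma 5(ii), resets contribute at most $2\lambda/g=2\varepsilon\lambda$. The values $\rho$ sum to at most $\lambda$ over all cuts, and the bound follows. ∎

### 4.4 Decompose the Schedule

A *box at node $p$* is a nonempty set of transmissions of the form
$$\{j:\ s_j\in[x,x'],\ t_j\in[y,y'],\ j\in[i,i']\},\qquad x'<p<y.$$
A *piece* is a box or an interval. The transmissions of an interval are those inside it. There are polynomially many pieces.

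A carrier of the reference schedule is *open at a box* if it carries a transmission of the box. It is *open at an interval* $J$ if it is not inside $J$ and has $\mu_J>0$.

Let $q=(M+1)^2+2$. A *merge tree* is a rooted tree of pieces with the following properties.

- The root is the whole array. Each leaf is one link or a box with one transmission.
- An inner vertex that is a box at $p$ has two children, which are boxes at $p$ that partition it.
- An inner vertex $[a,b]$ has as children two intervals $[a,p]$, $[p,b]$ and at most $q-2$ boxes at $p$. These boxes partition the transmissions inside $[a,b]$ that cross $p$.

Such a tree has at most $2(n+m)$ vertices. A vertex is *plain* if every tight single open at it carries at most $q$ of its transmissions. Leaves are plain.

The *inputs* of a connected set of inner vertices are the children of its vertices that lie outside it. The set is a *phase* if every tight single open at one of its vertices carries transmissions of at most $q$ inputs, with at most one exception. The exception is called the *leader*. One inner vertex by itself is always a phase.

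Suppose the inner vertices are partitioned into phases. An input that is not plain is then the top vertex of another phase. The *rank* of a phase is one more than the largest rank of the phases that arise in this way from its inputs. It is 1 if all inputs are plain.

**Lemma 8.** *There is a merge tree of height at most $H=(2\lambda+1)(L+8M)+\lceil\log m\rceil$ with at most $M$ singles and $M'$ bundles open at each vertex. Its inner vertices can be partitioned into phases of rank at most $R=g(8M+1)+1$.*

*Proof.* Fix a segment $J$. Consider either an interval between two of its cuts, or the set of transmissions inside $J$ that cross one cut. Before Step 5, a carrier that is open at the interval, or carries one of those transmissions, is of one of two kinds. It is an earlier carrier with $\mu_J>0$, or it was created at one of the at most two cuts concerned. By Lemma 6 these number at most $(A+g+1)(4W+3)$ singles and $M'$ bundles.

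A single of Step 5 lies within both members of its pair, and takes its ends and transmissions from them. So it enters the count only if one of them was counted before. Thus Step 5 at most doubles the number of singles. The singles of Step 6 are disjoint, so they add at most two. In all we have at most $M$ singles.

*Joining the parts.* Mark each part of $J$ that contains an end of a tight earlier single with $\mu_J>0$. At most $4M$ parts are marked. The others form at most $4M+1$ maximal *runs* of consecutive parts. Join the parts of each run by a balanced binary tree. Then join the runs and the marked parts from left to right, using at most $8M$ further vertices. Make each of these further vertices a phase by itself.

*Adding the boxes.* Suppose a vertex just created splits its interval at the cut $p$. At most $M$ tight singles carry transmissions of this interval that cross $p$. Their left ends divide the possible values of $s_j$ into at most $M+1$ ranges, and their right ends do the same for $t_j$. We obtain at most $(M+1)^2$ boxes, such that each of these singles contains all or none of the transmissions of each box. Attach the boxes as children, and halve each repeatedly by index.

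By Lemma 7(iii), at most one tight single carries a transmission of a given box that is not heavy. Every other carries fewer than $4M\le q$ of its transmissions. So the inner vertices in the subtree of the box, if any, form a phase.

*The runs.* The vertices joining the parts of one run, if any, also form a phase. To see this, take a tight single open at one of them. If it was created at a cut $p$ of $J$, then its transmissions belong to the two parts next to $p$ or to the boxes at $p$. These are at most $q$ inputs. Otherwise it is an earlier single with no end in the run, so it contains the run. By Lemma 7(iii), all such singles but one carry only heavy transmissions inside the run, and so carry fewer than $q$ there.

Doing this for all segments gives a merge tree. The first two paragraphs bound the numbers of open carriers, and Lemma 5(ii) bounds the height. By Lemma 7(iv), a segment that was reset is plain. A downward chain of phases linked by inputs that are not plain therefore passes through at most $g$ segments. It meets at most $8M+1$ phases in each, and at most one phase of boxes at the end. So every rank is at most $R$. ∎

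## 5 Algorithm MergeTables

The algorithm does not know the reference schedule or its merge tree. For every piece it stores partial schedules in $R+1$ tables, of ranks $0,\dots,R$. The exact weights found in tables of lower rank serve as rounding values for tables of higher rank. This is how tight singles escape rounding errors. Since $R$ is a constant, the tables stay polynomial in size.

### 5.1 Fill the Tables

A *fragment* for a piece assigns its transmissions to valid carriers. At most $M$ singles and $M'$ bundles are declared *open*, and all widths are at most $2\lambda$.

- For an interval $J$, all carriers lie inside $J$ and have at least one link, and the load is at most $10\lambda$. Empty carriers are allowed.
- For a box, all carriers are open and nonempty. The extent of a single is the hull of its transmissions. The extent of a bundle is the hull of their padded extents.

The *trace* of a bundle in a fragment for an interval $J$ is the set of nodes of $N(J)$ in its extent. In all other cases the trace of a carrier is its extent.

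We process the boxes by increasing cardinality, and then the intervals by increasing length. For each piece we do the following.

*Generate candidates.* For one link, the only candidate is the empty fragment. For a box with one transmission, all fragments are candidates.

For any other piece, try every choice of children allowed in a merge tree, and every choice of one stored fragment, of any rank, for each child. Try every way of fusing open carriers that come from different children and have the same kind and width. For a box this completes the candidate.

For an interval with children $J_1,J_2$ and some boxes, we may also add up to $M+M'$ empty open carriers. Each open carrier now receives an extent. Its portion in $J_i$ is its extent in the fragment for $J_i$, if it occurs there. Otherwise we choose that portion to be all of $J_i$ or nothing. Finally we choose which open carriers remain open. Carriers that were not open are copied unchanged. In all cases, results that are not fragments are discarded.

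*Prune.* Put $\eta=\tau/(2(n+m))$ and $\gamma=\varepsilon/(2(H+1))$. For $0\le r\le R$, let $V_r$ consist of

- the multiples of $\eta$ in $[0,1]$, which include 0 and 1, and
- all sums of at most $q$ terms, each of which is the height of a transmission or the weight of an open single in a table of rank less than $r$ for a piece already processed.

For each candidate, and each choice of one or none of its open singles as leader, form a *signature of rank $r$*. It records the load if the piece is an interval. It also lists the open carriers with their kinds and traces, and with the following data:

- for the leader, only a mark;
- for any other single, the least element of $V_r$ that is at least its weight;
- for a bundle, its width, its number of big transmissions, and its weight rounded up to an integer power of $1+\gamma$, with 0 kept as 0.

For each signature that occurs, the table of rank $r$ stores one candidate having that signature. If there is a leader, we store a candidate in which the leader has least weight.

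**Lemma 9.** *If $\lambda=O(\log n)$ and $\lambda$ is at least the congestion, then MergeTables runs in polynomial time.*

*Proof.* The quantities $|N(J)|$, $H$ and $1/\gamma$ are $(\log m)^{O(1)}$. By Lemma 4(ii), so is the number of possible extents of a bundle in a fragment for a given box. A nonzero bundle weight lies in $[\tau,2\lambda]$. Hence one bundle has $(\log m)^{O(1)}$ possible records. Since $M'=O((\log\log m)^2)$, all bundles together have $m^{o(1)}$.

A table of rank $r$ therefore has at most $m^{O(1)}|V_r|^M$ entries. The set $V_0$ has polynomial size. If all tables of rank less than $r$ have polynomial size, then so does $V_r$, because there are polynomially many pieces. As $R$ is a constant, all tables have polynomial size.

There are polynomially many choices of at most $q$ children and their fragments. The remaining choices concern $O(M+M')$ carriers and number $m^{o(1)}$. Every weight is a sum of input heights, so it has polynomial length. ∎

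### 5.2 Compare with the Reference Schedule

Fix the tree and phases of Lemma 8. For a vertex $u$, let $\mathrm{size}(u)$ be the number of vertices in its subtree and $h(u)$ its height. For a reference carrier $C$, let $\omega(C,u)$ be the total height of the transmissions of $u$ on $C$. The word *tight* always refers to the reference schedule.

A reference carrier is *present* at an interval $J$ if it is inside $J$ or open at $J$. Let $\ell(J)$ be the largest load that the present carriers put on a link of $J$.

A fragment *matches* $u$ if its open carriers correspond one to one to the reference carriers open at $u$, so that the following hold.

(a) Corresponding carriers have the same kind. Corresponding bundles have the same width and carry the same number of big transmissions of $u$.

(b) If $u$ is a box, each extent lies within the reference extent. If $u$ is an interval $J$, each trace equals the trace of the reference extent intersected with $J$, and the load is at most $\ell(J)$.

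(c) The carrier corresponding to $C$ has weight at most
$$\begin{cases}\omega(C,u)&\text{if } C \text{ is a tight single,}\\ \omega(C,u)+\eta\,\mathrm{size}(u)&\text{if } C \text{ is any other single,}\\ (1+\gamma)^{h(u)+1}\,\omega(C,u)&\text{if } C \text{ is a bundle.}\end{cases}$$

The fragment *matches strictly* if (c) holds with $\mathrm{size}(u)-1$ in place of $\mathrm{size}(u)$, and with exponent $h(u)$. Every leaf is matched strictly by a candidate. For a box this uses Lemma 7(ii). For a link it holds because no carrier is present.

**Lemma 10.** *Suppose each child of $u$ is matched by a stored fragment. Then some candidate matches $u$ strictly, and the weight of each of its open carriers is the sum of the weights of the corresponding carriers in those fragments.*

*Proof.* Fuse the open carriers that correspond to the same reference carrier. Weights and numbers of big transmissions add up. This gives (a) and the strict form of (c).

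Next we check capacities. A tight single gets at most its reference weight. Any other single gets at most $1-\tau+2(n+m)\eta=1$. A bundle gets at most $(1+\gamma)^{H+1}\le1+\varepsilon$ times its reference weight, which is allowed by Lemma 7(ii).

If $u$ is a box, each hull stays within its reference extent, and we are done. So let $u=J=[a,b]$ be split at $p$ into $J_1$, $J_2$ and boxes.

Every carrier present at $J_1$ or $J_2$, or open at one of the boxes, is present at $J$. Any other carrier present at $J$ has no transmission inside $J$. As reference carriers are nonempty, it is open at $J$. There are at most $M+M'$ such carriers, and we add them as empty carriers.

Let $C$ be present at $J$ but inside neither $J_1$ nor $J_2$. If $C$ is open at $J_i$, its portion in $J_i$ comes from the fragment for $J_i$. Otherwise $C$ has no end strictly inside $J_i$. It then contains $J_i$ or shares no link with it, and we choose its portion accordingly. So whenever $C$ has a link in $J_i$, the portion has the same trace on $J_i$ as $C$.

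If $C$ has links on both sides, both portions contain $p$, because $p\in N(J_1)\cap N(J_2)$. Hence the new extent is an interval. By (1) it has the correct trace on $J$.

The new extent contains the transmissions received from $J_1$ and $J_2$. Let $j$ be a transmission received from a box. If $C$ is a single, then $j$ lies in $C\cap J$ by (b), and this is the new extent. If $C$ is a bundle, then $C$ contains $[s'_j,t'_j]$ by (b). By (2), the new extent contains $\max(s'_j,a)$ and $\min(t'_j,b)$, so it contains $j$.

Finally, a carrier present at $J$ but not at $J_i$ covers all links of $J_i$ or none. Such carriers add the same amount to the load on $J_i$ in the candidate as in the reference schedule. Hence the load is at most $\ell(J)\le10\lambda$. We leave open exactly the carriers that are open at $J$. ∎

**Lemma 11.** *Suppose a candidate $F$ matches $u$ strictly. Fix a rank $r$, and choose one or none of the tight singles open at $u$ as leader. Suppose that for every other tight single $C$ open at $u$ there is $v(C)\in V_r$ with*
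$$(\text{weight of } C \text{ in } F)\le v(C)\le\omega(C,u).$$
*Then the table of rank $r$ contains a fragment that matches $u$ and gives each such $C$ weight at most $v(C)$.*

*Proof.* Take the stored fragment with the same signature as $F$. Conditions (a) and (b) depend only on the signature. The leader weighs no more than in $F$. Any other tight single $C$ weighs at most its recorded value, which is at most $v(C)$. Each remaining single has gained at most $\eta$, and each bundle at most a factor $1+\gamma$. So (c) holds. ∎

In particular, if a plain vertex is matched strictly by a candidate, then it is matched in its table of rank 0. For this take no leader and $v(C)=\omega(C,u)$, which lies in $V_0$.

**Lemma 12.** *Some stored fragment for the whole array has load at most $(3/2+16\varepsilon)\lambda$.*

*Proof.* We claim that every vertex of a phase of rank $r$ is matched strictly by a candidate, and is matched in its table of rank $r$. We treat the phases from the bottom up.

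Consider a phase of rank $r$. A plain input is matched in rank 0, by the observation above. Any other input is the top of a phase of smaller rank. So for each input $x$ we can fix a matching fragment $F_x$ stored with rank less than $r$.

Let $C$ be a tight single, other than the leader, that is open at a vertex $u$ of the phase. Define $v(C,u)$ as the sum of the weights of $C$ in the fragments $F_x$, over the inputs $x$ below $u$. An input at which $C$ is not open contributes 0. By (c), each term is at most $\omega(C,x)$, so $v(C,u)\le\omega(C,u)$. By the definition of a phase, at most $q$ terms are nonzero. Hence $v(C,u)\in V_r$ when $u$ is processed.

Now go up through the phase. We maintain that each vertex $u$ has a matching fragment of rank $r$ in which every such $C$ weighs at most $v(C,u)$. Apply Lemma 10 to the fragments already chosen for the children of $u$. It gives a strictly matching candidate that obeys these bounds, since both the weights and the bounds add up. Then Lemma 11 gives the required stored fragment. In applying it we use the leader of the phase if it is open at $u$, and no leader otherwise. This proves the claim.

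So the root is matched by a stored fragment. By (b), its load is at most that of the reference schedule, which is bounded in Lemma 7. ∎

**Theorem 13.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that schedules any set of non-splittable transmissions on a linear array using at most $(3/2+\varepsilon)\mathrm{OPT}$ wavelengths.*

*Proof.* Theorem 2 gives load at most $(1+\varepsilon)\lambda+\kappa'\log n$, where $\kappa'$ depends only on $\varepsilon$. This suffices when $\lambda\ge2\kappa'\log n$. For smaller $\lambda$ run MergeTables, which takes polynomial time by Lemma 9. Take a stored fragment of least load for the whole array, and replace its bundles using Lemma 3. By Lemma 12 the result has load at most $(3/2+16\varepsilon)\lambda$. Rescaling $\varepsilon$ completes the proof. ∎

### 5.3 Remarks

A weaker bound follows for a ring in which every transmission has a prescribed route using at most half of the links. The transmissions that do not cross node 0 form an instance on an array, whose optimum is at most the optimum OPT of the ring. Those that cross node 0 fit in OPT bins, one for each wavelength. Pack them using [6], and give each bin its own wavelength with the shutter closed at node $\lfloor n/2\rfloor$, which none of them crosses. In all we use $(5/2+\varepsilon)\mathrm{OPT}+O(1)$ wavelengths. We do not claim that this factor is optimal.

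## 6 Problem Lower Bound – 3/2

**Theorem 14.** *Fix $\varepsilon>0$. Suppose a polynomial time algorithm schedules every set of non-splittable transmissions on a linear array of $n$ nodes using at most $(3/2-\varepsilon)\mathrm{OPT}+f(n)$ wavelengths.*

*(i) If $f$ is bounded, then P = NP.*

*(ii) If $f(n)=o(\log n/\log\log n)$, then for every $\alpha>0$, every problem in NP can be solved in time $2^{O(z^\alpha)}$ on inputs of length $z$.*

*Both statements hold even if there is at most one transmission between any two nodes.*

We reduce from Partition, which is NP-complete [13]. Let $x_1,\dots,x_r$ be positive integers with sum $S$, where $r\ge2$. Take the $r$ numbers $x_i+S$ and $r$ copies of $S$, and divide them all by $(r+\frac12)S$. This gives $k=2r$ heights $a_1,\dots,a_k\in[1/k,1]$ with sum 2. A subset with sum 1 must have exactly $r$ members. So such a subset exists if and only if some of the $x_i$ sum to $S/2$.

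Define instances $P_d$ recursively. The instance $P_0$ is one link with no transmission. For $d\ge1$, the array of $P_d$ consists of $k$ new links followed by $3k$ copies of $P_{d-1}$ placed end to end. There are also $k$ *top* transmissions. The $i$th has height $a_i$, starts at the left node of the $i$th new link, and ends at the last node. All extents are distinct, and $P_d$ has at most $(4k)^d$ links and at most $(4k)^d$ transmissions.

**Lemma 15.** *If the Partition instance has a solution, then $P_d$ can be scheduled with $2d$ wavelengths. Otherwise it needs at least $3d$.*

*Proof.* In the first case the top transmissions fit on two wavelengths. By induction the copies share $2(d-1)$ others.

In the second case, any schedule puts the top transmissions on at least three light-trails. Choose three of these. Each carries at most $k$ transmissions, one of which is a top transmission. So some copy of $P_{d-1}$ has no transmission on any of the three. The other light-trails, restricted to this copy, form a schedule for it. By induction at least $3(d-1)$ of them contain one link of the copy. The three chosen light-trails contain that link too. ∎

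*Proof of Theorem 14.* If the Partition instance has a solution, the algorithm uses at most $3d-2\varepsilon d+f(n)$ wavelengths on $P_d$. Otherwise it uses at least $3d$. So it decides Partition whenever $f(n)<2\varepsilon d$.

For (i), a constant $d$ suffices, and then $P_d$ has polynomial size.

For (ii), let $z$ be the length of the Partition instance, fix $\alpha>0$, and take $d=\lceil z^\alpha\rceil$. Then $d\le\log n=O(d\log z)$, and so $\log\log n\ge\alpha\log z$. Hence $f(n)=o(d)$, and Partition is decided in time $2^{O(z^\alpha\log z)}$. Since $\alpha$ is arbitrary and Partition is NP-complete, (ii) follows. ∎

## 7 Conclusions and Future Work

Unless P = NP, the approximation threshold of the non-splittable stationary problem on a linear array is $3/2$, for both the absolute and the asymptotic ratio. The obstacle is confined to instances whose optimum is $O(\log n)$. Above a sufficiently large multiple of $\log n$, any fixed ratio greater than 1 can be reached.

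Several questions remain. We do not know whether the ratio $3/2$ itself can be attained. The exponent in our running time grows very quickly with $1/\varepsilon$, so a practical algorithm with a comparable ratio would be valuable. A factor $\log\log n$ separates the additive terms of Theorems 2 and 14. Finally, the threshold for rings is open. There the problem includes circular-arc coloring, and the load no longer determines the number of wavelengths.
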